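\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Range in Place of Foresight: Online Perimeter Defense\\ by a Turret with Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much extra range an online turret needs in order to stop every attack that a clairvoyant turret can stop. Let $F$ and $R$ be the lengths of time for which the clairvoyant and the online turret can engage an intruder. Let $H\ge R$ be an intruder's flight time, $\Delta$ the service time, and $D$ the time to turn through half of the environment. In a sector, $R\ge39F$ and $H\ge44F+D$ suffice for any number of intruders, whereas no finite $H$ suffices if $R<2F-3\Delta$. For a turret that can revolve, $R=O(F+D)$ suffices, and if $F>2\Delta$ then $R$ must exceed the duration of a full revolution. For a pan-tilt turret with $F>5\Delta$, no finite range and flight time suffice. In that case, for fixed $F,\Delta,D$ and large $R$, the largest number of intruders for which the guarantee can be met is $\Theta(HR^{3/2})$. Our algorithms are deterministic, and our lower bounds also cover randomized algorithms.
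\end{abstract}

\section{Introduction}
This work studies whether range can replace knowledge of the future in perimeter defense. We use the model of Bajaj, Bopardikar, Von Moll, Torng and Casbeer \cite{turret}, in which a turret at the apex of a cone faces intruders that approach radially. The turret turns at a bounded rate, has a finite range, and must hold still for a service time to make each capture.

Online perimeter defense has been analyzed by comparing two identical defenders, one of which knows the input in advance \cite{line,cone,turret}. For the turret, this comparison depends heavily on the number $N$ of intruders. The competitive ratio can be as bad as $N-1$, and the guarantees for the algorithms of \cite{turret} require an intruder speed of order $1/N$. We follow the resource augmentation approach \cite{kp} and give the online turret a longer range, but no faster rotation or service. It is not clear that this should help. The clairvoyant turret may be busy at every instant, and then any turning that the online turret wastes is never recovered.

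The closest results concern maximum flow time. Krumke et al.\ \cite{krumke} give a constant-competitive algorithm on a line, without service times and against a restricted adversary. Divakaran and Saks \cite{ds} obtain a constant ratio on a machine with sequence-independent setup times, where greedy rules lose a factor $\Omega(\sqrt N)$ \cite{macker}. Guo, Li, Luo and Zhang \cite{guo} obtain a constant ratio on trees for a vehicle whose trips start and end at a depot, and they rule out a constant ratio on planar graphs.

We borrow two ideas from \cite{guo}. One is to assign a request near a batch boundary to the nearer of two adjacent batches. The other is to prove lower bounds by repeatedly forcing a wrong guess. Their algorithm relies on the depot, which every trip visits. A turret has no such point, and its setup times depend on the order of service.

Our contribution is to determine the necessary range, up to constant factors, for three mounts. We measure range by the length of the window in which an intruder can be engaged.
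\begin{itemize}
\item In a \emph{sector}, a window $39$ times longer suffices for every $N$, given a flight time that does not depend on $N$ (Theorem~\ref{thm:sector}). The main tool is a moving substitute for the depot that can be computed online. A factor of $2$, less three service times, is necessary (Theorem~\ref{thm:two}).
\item For a \emph{revolving} turret, a window independent of $N$ still suffices (Theorem~\ref{thm:circle}). However, it must outlast a full revolution once the clairvoyant window exceeds two service times (Theorem~\ref{thm:rev}).
\item For a \emph{pan-tilt} turret whose clairvoyant window exceeds five service times, the dependence on $N$ is unavoidable. We find the tight trade-off between range and flight time for large windows (Theorems~\ref{thm:ptlow} and \ref{thm:ptup}). With unlimited range, the flight time needed is $\Theta(N^{2/5})$.
\end{itemize}

Section~\ref{sec:model} states the problems. Section~\ref{sec:one} treats turrets with one axis, Section~\ref{sec:pt} treats turrets with two axes, and Section~\ref{sec:conc} lists open questions.

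\section{Problem Formulation}\label{sec:model}
\subsection{Model}
The environment is a cone of radius $1$ and half-angle $\theta$, with a perimeter at radius $\rho$. Intruders appear at radius $1$ and move inward at speed $v$. The turret has maximum angular speed $\omega$ and service time $\Delta>0$.

We divide angles by $\omega$, so that distance equals turning time, and set $D=\theta/\omega$. The space $X$ of headings is one of the following.
\begin{itemize}
\item Sector ($\theta<\pi$): the interval $[-D,D]$.
\item Revolving turret ($\theta=\pi$): a circle of length $2D$.
\item Pan-tilt turret: the square $[-D,D]^2$ with the maximum norm. This extends \cite{turret} to two independent motors.
\end{itemize}

An input consists of release times $t_1\le\dots\le t_N$ and headings $x_1,\dots,x_N\in X$. Intruder $j$ reaches the perimeter at time $t_j+H$, where $H=(1-\rho)/v$ is the \emph{flight time}. To capture $j$, the turret holds heading $x_j$ for a service interval of length $\Delta$, at the end of which $j$ must be within range. Service intervals cannot overlap.

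We compare a clairvoyant turret of range $r$ with an online turret of range $r'\ge r$. Their \emph{windows} are
\[
F=\Delta+\frac{r-\rho}{v},\qquad R=\Delta+\frac{r'-\rho}{v}.
\]
The online turret starts at heading $0$, learns of $j$ at time $t_j$, and must serve it within $[t_j+H-R,\,t_j+H]$. It cannot lock on to an intruder before its release, so we assume throughout that $F\le R\le H$. The case $R=H$ corresponds to unlimited range.

\subsection{Problem statements}
\begin{definition}[Perfect algorithm]
An input is \emph{defensible} if some trajectory $Q$, called a \emph{benchmark}, captures all of its intruders with window $F$. An online algorithm is \emph{$N$-perfect} if it captures all intruders of every defensible input with at most $N$ intruders. A randomized algorithm must do so with probability at least $1/2$ on each such input. An algorithm is \emph{perfect} if it is $N$-perfect for every $N$.
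\end{definition}

The benchmark may start at any time and heading. By shifting its clock, we may assume that it serves each $j$ within $[t_j,t_j+F]$ or, when convenient, within $[t_j-F/2,t_j+F/2]$. The online algorithm knows $F,R,H,\Delta$ and $X$.

\textbf{Problem Statement I (P1):} \textit{For a turret with one axis, determine the values of $R$ and $H$ that admit a perfect algorithm.}

\textbf{Problem Statement II (P2):} \textit{For a pan-tilt turret, determine the largest $N$ that admits an $N$-perfect algorithm.}

\section{Fundamental Limits and Algorithms for \textbf{P1}}\label{sec:one}
We begin with necessary conditions and then give algorithms that meet them up to constant factors.

\subsection{Fundamental Limits}
The \emph{overhead} of a trajectory is the time between its first lock-on and its last capture that is not spent in service.

\begin{lemma}\label{lem:guess}
Consider defensible inputs indexed by bits $b_1,\dots,b_n$, each with a fixed benchmark and at most $N$ intruders. Let $\kappa>0$. Suppose that every deterministic algorithm defines guesses $\hat b_k$, depending only on $b_1,\dots,b_{k-1}$, with the following property. Whenever the algorithm captures all intruders, its overhead exceeds the benchmark's by at least $\kappa\,|\{k:\hat b_k\ne b_k\}|$. If $n\ge8+8R/\kappa$, then no algorithm is $N$-perfect.
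\end{lemma}
\begin{proof}
Let $T$ be the time between the first and last releases. From first lock-on to last capture, a successful online turret takes at most $T+R$, and the benchmark takes at least $T-F$. Their overheads thus differ by at most $2R$, so success allows at most $2R/\kappa\le n/4$ wrong guesses.

For uniformly random bits, the number of wrong guesses is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality, success has probability at most $e^{-n/8}<1/2$. Averaging over an algorithm's own random choices gives the claim.
\end{proof}

\begin{theorem}\label{thm:two}
For a turret with one axis and $R<2F-3\Delta$, no algorithm is perfect, whatever the value of $H$. An $N$-perfect algorithm requires $H=\Omega(N)$, with a constant depending on $F,R,\Delta,D$.
\end{theorem}
\begin{proof}
Since $F\le R$, we have $F>3\Delta$. Let $q=\lceil F/\Delta\rceil-1\ge3$, so that $q\Delta<F$ and $(2q-1)\Delta>R$. Choose $\eta>0$ with
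\[
g:=q\Delta+2\eta\le F,\quad 2\eta\le D,\quad 8\eta\le(2q-1)\Delta-R.
\]

The input has $n$ rounds. If round $k$ starts at time $\tau$, it consists of bursts at the times $\tau+ig$ for $0\le i\le M$, where $M=\lfloor2H/g\rfloor+1+b_k$ and $b_k\in\{0,1\}$. Each burst has $q-1$ intruders at heading $0$ and one \emph{outlier}. The outlier of burst $0$ is at $\eta$, and the others are at $2\eta$. The round lasts $(M+1)g$. Before, between and after the rounds we place a filler, which consists of $2\lceil H/\Delta\rceil+1$ slots of length $\Delta$, each starting with one release at heading $0$.

The benchmark serves fillers on release and serves each burst in time $g$. In every burst $i\ge1$ it crosses once between $0$ and $2\eta$. In burst $0$ it moves from $0$ to $\eta$, and then to $0$ if $M$ is even or to $2\eta$ if $M$ is odd. It therefore ends each round at $0$, and its overhead is $2\eta$ per outlier.

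Consider a successful online turret. An \emph{excursion} is a maximal time interval on which its heading is nonzero. Because of the fillers, an excursion that captures outliers takes them from a single round, and it lies between the first lock-on and the last capture.

Suppose that an excursion captures $p\ge3$ outliers. Two of them have windows at least $(p-1)g-R$ apart, and at most $p-2$ services occur between these windows. The overhead of the excursion is then at least
\[
(2g-\Delta-R)+(p-3)(g-\Delta)\ge2\eta(p+1).
\]
An excursion that reaches $\eta$ has overhead at least $2\eta$, and one that reaches $2\eta$ has overhead at least $4\eta$. Hence an excursion with $p\ge1$ outliers always costs at least $2\eta p$. It costs at least $2\eta(p+1)$ unless $p=2$ or it captures only the outlier at $\eta$.

A round can thus avoid an excess of $2\eta$ in only two ways. Either $M$ is even and the outlier at $\eta$ is captured alone, or $M$ is odd and it is not. The excursion capturing that outlier ends by time $\tau+2H+g$, because an intruder at heading $0$ is released in $[\tau+H,\tau+H+g)$. The input up to time $\tau+2H+g$ does not depend on $b_k$, so this excursion defines a guess.

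Lemma~\ref{lem:guess} applies with $\kappa=2\eta$. The number of rounds does not depend on $H$, and each round and filler has $O(H/\Delta)$ intruders.
\end{proof}

\begin{remark}\label{rem:H}
In a sector, a perfect algorithm also needs $H\ge D$. Otherwise it loses each isolated intruder, placed uniformly at $\pm D$, with probability at least $1/2$.
\end{remark}

A revolving turret faces a further obstacle, since it must guess a direction of rotation.

\begin{theorem}\label{thm:rev}
For a revolving turret with $F>2\Delta$ and $R\le2D$, no algorithm is perfect, whatever the value of $H$.
\end{theorem}
\begin{proof}
Choose $0<\eta\le D/4$ with $2\Delta+2\eta\le F$ and $4\eta<3\Delta$. Let $M=\lceil H/\Delta\rceil+1$ and $b_k\in\{-1,1\}$. Round $k$ consists of a single intruder at a heading $z$, followed by $M$ pairs at the headings $z+iD\pm\eta$, $1\le i\le M$. The single intruder that opens the next round, or closes the input, is at $z+(M+1)D-b_k\eta$.

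The benchmark turns in direction $b_k$ throughout round $k$ and stops only to serve. Each group (a single intruder or a pair) is released when the benchmark reaches it. These times do not depend on the bits, and the input is defensible.

Consecutive groups are at least $D-2\eta$ apart in heading and at least $D-2\eta+\Delta$ apart in time. Serving a member of the later group before a member of the earlier one would require $R\ge2D-4\eta+3\Delta>2D$. A successful turret therefore serves the groups in order.

Let $o_i=1$ if the turret finishes pair $i$ at $z+iD+\eta$, and let $o_i=-1$ otherwise. The step to the first pair has length $D-\eta$, and each step within a pair has length $2\eta$. The step after pair $i$ has length $D-2\eta$ if $o_i=o_{i+1}$ and length $D$ otherwise, where $o_{M+1}:=b_k$. The benchmark attains the minimum at every step. Thus the excess in round $k$ is nonnegative, and it is at least $2\eta$ if $o_1\ne b_k$.

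The value $o_1$ is fixed within time $H$ of the release of the first pair, before $b_k$ is revealed. Lemma~\ref{lem:guess} completes the proof.
\end{proof}

\subsection{Online Algorithms}
Plain sweeping is not perfect. A stream at heading $0$ with one release every $\Delta$ is defensible even if $r=\rho$. On this stream, the Sweeping Turret algorithm of \cite{turret} turns for time $2D$ after every $R/\Delta+1$ or fewer captures. Since its overhead may not exceed $2R$, it needs $R=\Omega(\sqrt N)$. The algorithms below turn no more than the benchmark does, up to a single additive constant.

\subsubsection{\textbf{Guide, Split and Sweep (GSS)}}
Let $X=[-D,D]$. We take $F/2$ as the unit of time and set $t_1=0$. The benchmark then serves $j$ within $[t_j-1,t_j+1]$.

The first ingredient is the \emph{guide} $y(t)$. Put $y(t)=x_1$ for $t<0$, and let $t_{N+1}=\infty$. On $[t_i,t_{i+1})$, the guide rests at $x_i$ until time $t_i+3$. It then moves at unit speed toward a goal, resting whenever it is there. The goal is $0$ before time $t_{i+1}-D-3$ and is $x_{i+1}$ from then on. The guide may jump at release times. Note that $y(t)$ is known at time $t+D+3$.

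The second ingredient is the \emph{split} at a time $c$. Let $B=\{j:|t_j-c|\le5\}$. For each sign, let $J^\pm$ be the smallest interval containing
\[
y(c),\quad y(c\pm10),\quad\{x_j:5<\pm(t_j-c)<15\}.
\]
Both intervals contain $y(c)$, so $J=J^-\cup J^+$ is an interval. Intruder $j$ is \emph{early} if $t_j<c-5$, or if $j\in B$ and the point of $J$ nearest to $x_j$ lies in $J^-$. All other intruders are \emph{late}.

GSS splits at the times $c_k=20(k-1)$, $k\ge0$, and sets $a_k=y(c_k)$. We write $B_k,J_k^\pm,J_k$ for the sets of the split at $c_k$. Batch $G_k$ consists of the intruders that are late at $c_k$ and early at $c_{k+1}$. The batches partition the input, and
\begin{equation}\label{eq:batch}
c_k-5\le t_j\le c_{k+1}+5\qquad(j\in G_k).
\end{equation}
Let $\ell_k$ be the length of a shortest route from $a_k$ to $a_{k+1}$ through the headings of $G_k$. Such a route needs at most two reversals, so Algorithm~\ref{alg:gss} requires little more than sorting.

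\begin{algorithm}[t]
\DontPrintSemicolon
At the first release, turn to $a_0=x_1$\;
\For{each epoch $k\ge0$}{
Wait, if necessary, until $s_k=c_{k+1}+5+H-78$\;
Compute the split at $c_{k+1}$ and the batch $G_k$\;
Capture $G_k$ along a shortest route from $a_k$ to $a_{k+1}$\;
}
\caption{Guide, Split and Sweep}\label{alg:gss}
\end{algorithm}

We first show that some benchmark follows the guide.

\begin{lemma}\label{lem:guide}
Every defensible input has a benchmark $Q$ that, for every $t$, has heading $y(t)$ at some time in $[t-4,t+4]$.
\end{lemma}
\begin{proof}
The condition holds for any benchmark if $y(t)=x_j$ and $|t-t_j|\le3$ for some $j$.

Call the gap $[t_i,t_{i+1})$ \emph{loose} if $t_{i+1}-t_i\ge6$ and $y(t_{i+1}-3)=x_{i+1}$. In a loose gap, no service occurs during $(t_i+1,t_{i+1}-1)$. Moreover, $|Q(t_i+1)-x_i|\le2$ and $|Q(t_{i+1}-1)-x_{i+1}|\le2$. We may therefore redefine $Q$ on this interval so that it equals $y$ on $[t_i+3,t_{i+1}-3]$. In the same way, we make $Q=y$ before $t_1-3$ and after $t_N+3$. This settles every $t$ except those in gaps that are not loose.

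Consider such a gap, and put $w=|x_{i+1}-x_i|$ and $\xi=t_{i+1}-D-3$. We claim that from time $t_i+3$ the guide heads straight for $x_{i+1}$ at unit speed. This is clear if $\xi\le t_i+3$. Otherwise $|y(\xi)-x_{i+1}|>D$, since the gap is not loose. Then $0$ lies strictly between $y(\xi)$ and $x_{i+1}$, so the guide has been moving toward $x_{i+1}$ all along. The claim follows. As the gap is not loose, the claim implies $t_{i+1}-t_i<w+6$.

For $t$ in the gap, let $e=t-t_i-3$. If $e\le0$ or $e\ge w$, the first sentence of the proof applies with $j=i$ or $j=i+1$, respectively. If $0<e<w$, then $Q$ serves $i$ before $i+1$ and passes $y(t)$ in between. It does so no earlier than $t_i-1+e=t-4$ and no later than $t_{i+1}+1-(w-e)<t+4$.
\end{proof}

The next lemma is the core of the analysis. Its additive term does not depend on the number of batches.

\begin{lemma}\label{lem:load}
For a defensible input and all $k\le l$,
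\[
\sum_{i=k}^{l}\bigl(\ell_i+\Delta|G_i|\bigr)\le c_{l+1}-c_k+28.
\]
\end{lemma}
\begin{proof}
Take $Q$ from Lemma~\ref{lem:guide}, and let $L(s,t)$ be its length on $[s,t]$. Choose a time $\alpha_i$ within $4$ of $c_i$ with $Q(\alpha_i)=a_i$. Choose times $\sigma_i^\pm$ within $4$ of $c_i\pm10$ with $Q(\sigma_i^\pm)=y(c_i\pm10)$ and $\sigma_i^+\le\sigma_{i+1}^-$. Let $u_j$ be the midpoint of the service interval of $j$, so that $|u_j-t_j|<1$.

\emph{Shortening the benchmark.} Define a path $P$ by projecting $Q$ onto $J_i^-$ during $[\sigma_i^-,\alpha_i]$ and onto $J_i^+$ during $[\alpha_i,\sigma_i^+]$, for every $i$. The projections fix the headings at the ends of these time intervals, so $P$ is continuous. Let $g_i^-$ and $g_i^+$ be the lengths that they remove.

Suppose that $c_i+5<t_j<c_{i+1}-5$. Then $\alpha_i<u_j<\alpha_{i+1}$. If $u_j\le\sigma_i^+$, then $t_j<c_i+15$, and so $x_j\in J_i^+$. Likewise, $u_j\ge\sigma_{i+1}^-$ implies $x_j\in J_{i+1}^-$. Hence $P(u_j)=x_j$. Thus, on $[\alpha_i,\alpha_{i+1}]$, the path $P$ visits every member of $G_i$ outside $B_i\cup B_{i+1}$. It also visits all the points that define $J_i^+$ and $J_{i+1}^-$, so it covers both intervals.

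\emph{Adding detours.} If $j\in B_i$ and $x_j\in J_i$, then by the splitting rule $x_j$ is covered by the part of $P$ that belongs to the batch of $j$. The other members of $B_i$ extend $J_i$ by at most two segments. All intruders on one segment go to the same batch, and the path of that batch covers the point where the segment meets $J_i$. There we add an out-and-back detour along the segment. Let $d_i^-$ and $d_i^+$ be the lengths added in this way for $G_{i-1}$ and $G_i$, respectively. Then
\begin{equation}\label{eq:route}
\ell_i\le L(\alpha_i,\alpha_{i+1})+(d_i^+-g_i^+)+(d_{i+1}^--g_{i+1}^-).
\end{equation}

\emph{Paying for the detours.} Let $j\in B_i$ be the outermost intruder on one of the segments. Since $|u_j-c_i|<6$, the time $u_j$ lies in $[\sigma_i^-,\alpha_i]$ or in $[\alpha_i,\sigma_i^+]$. At both ends of that time interval, $Q$ is in $J_i$. So $Q$ traverses the segment at least twice during it, and the projection removes these traversals. Therefore
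\begin{equation}\label{eq:pay}
d_i^-+d_i^+\le g_i^-+g_i^+.
\end{equation}

Now sum \eqref{eq:route} over $k\le i\le l$. By \eqref{eq:pay}, each interior split contributes at most $0$. At the two ends, \eqref{eq:pay} gives
\begin{align*}
d_k^+-g_k^+&\le g_k^-\le L(\sigma_k^-,\alpha_k),\\
d_{l+1}^--g_{l+1}^-&\le g_{l+1}^+\le L(\alpha_{l+1},\sigma_{l+1}^+).
\end{align*}
Hence $\sum_{i=k}^l\ell_i\le L(c_k-14,c_{l+1}+14)$. By \eqref{eq:batch}, $Q$ also serves all of $G_k,\dots,G_l$ during $[c_k-14,c_{l+1}+14]$. It does not turn while serving, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:sector}
In a sector, GSS is perfect if
\[
R\ge39F\quad\text{and}\quad H\ge44F+D.
\]
\end{theorem}
\begin{proof}
In our units, $R\ge78$ and $H\ge88+D$. Thus $s_k\ge c_{k+1}+15+D$. By time $s_k$ the split at $c_{k+1}$ is known, and by time $s_0$ the turret has reached $a_0$. By \eqref{eq:batch}, $s_k\ge t_j+H-R$ for all $j\in G_k$, so no service starts too early.

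Fix $l$, and let $k\le l$ be the last epoch that starts exactly at its time $s_k$. By Lemma~\ref{lem:load}, epoch $l$ ends by time
\[
s_k+c_{l+1}-c_k+28=c_l-5+H.
\]
By \eqref{eq:batch}, this is at most $t_j+H$ for every $j\in G_l$.
\end{proof}

In the original parameters, the first condition reads $r'-\rho\ge39(r-\rho)+38v\Delta$. It involves none of $N$, $\theta$ and $\omega$. In the second condition, the coefficient of $D$ is optimal by Remark~\ref{rem:H}. The algorithm also yields a guarantee for inputs that are not defensible.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:sector}, there is an online algorithm that, on every input, loses at most $2+(H+D+F)/\Delta$ times as many intruders as the clairvoyant turret.
\end{corollary}
\begin{proof}
Run GSS until an intruder first breaches, say at time $t$. Finish any ongoing service and return to heading $0$. Abandon the remaining intruders released by time $t+\Delta+D$, and start a new phase of GSS on the later ones.

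The intruders of the ended phase that were released by time $t$ do not form a defensible input, because GSS would fail on them alone. So the clairvoyant turret loses at least one intruder of this phase. Our losses in the phase were released in $[t-H,t+\Delta+D]$. The clairvoyant turret captures at most $1+(H+D+F)/\Delta$ of them and loses the rest. Summing over the phases gives the bound.
\end{proof}

\subsubsection{\textbf{Revolving GSS (RGSS)}}
On a circle, the projections above are not always available. RGSS therefore searches for a time at which the intruders lie in a short arc. If there is none, the benchmark must turn enough to pay for a complete revolution.

Take $\max\{F/2,D\}$ as the unit of time, and keep $t_1=0$. Let $y(t)=x_j$ for the least $j$ with $|t_j-t|\le2$, and let $y(t)=0$ if there is no such $j$. A time $c$ is \emph{calm} if $y(c)$, $y(c\pm10)$ and all $x_j$ with $|t_j-c|\le17$ lie in an arc of length less than $D$. At a calm time, the split is formed inside this arc as before.

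The first split is at the calm time $c_0=-20$, with $a_0=0$. For $k\ge1$, consider the six \emph{candidates} $216(k-1)+18+36i$, $0\le i\le5$. If any is calm, let $c_k$ be the first calm one and set $a_k=y(c_k)$. Otherwise set $c_k=216(k-1)+108$ and $a_k=0$, and call $j$ early exactly when $t_j\le c_k$. RGSS runs the loop of Algorithm~\ref{alg:gss} with these splits and with $830$ in place of $78$.

\begin{theorem}\label{thm:circle}
For a revolving turret, RGSS is perfect if $H\ge R\ge500\max\{F,2D\}$.
\end{theorem}
\begin{proof}
We have $36\le c_{k+1}-c_k\le396$, and \eqref{eq:batch} still holds. We check that Lemma~\ref{lem:load} holds as well.

Since $D\le1$, the benchmark can rest at $0$ whenever there is no release within $2$ time units. It then has the property in Lemma~\ref{lem:guide}. For $c=c_0$ and for every candidate $c$, mark one such visit to each of $y(c)$ and $y(c\pm10)$. Mark all service intervals too. We may assume that $Q$ takes a shortest path between consecutive marks.

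\textbf{Case 1 (split $k$ is formed in an arc):} All marks in $[c_k-16,c_k+16]$ lie in the arc. Hence $Q$ stays in the arc from the first of them to the last. The projections, the covering of $J_k^\pm$, the detours and \eqref{eq:pay} involve only this part of $Q$, so they carry over unchanged.

\textbf{Case 2 (no candidate is calm):} For each of the six candidates $c$, the path $Q$ has length at least $D$ on $[c-18,c+18]$. It thus has length at least $3D$ on each of $[c_k-108,c_k]$ and $[c_k,c_k+108]$, and no projection acts there. Every batch has a route of length at most $3D$. Setting $\alpha_k=\sigma_k^\pm=c_k$ and $d_k^\pm=g_k^\pm=0$ therefore gives \eqref{eq:pay}, as well as \eqref{eq:route} for both adjacent batches.

Lemma~\ref{lem:load} now follows by the same summation. In our units $H\ge R\ge1000$. The split at $c_{k+1}$ is known by time $c_{k+1}+107\le s_k$, and no service starts too early. As in Theorem~\ref{thm:sector}, epoch $l$ ends by time
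\[
c_l+2\cdot396+33+H-830=c_l-5+H,
\]
which meets every deadline in $G_l$.
\end{proof}

\section{Fundamental Limit and Algorithm for \textbf{P2}}\label{sec:pt}
In this section $X=[-D,D]^2$, and the benchmark serves $j$ within $[t_j,t_j+F]$. All constants may depend on $F,\Delta,D$, but not on $R,H,N$.

\subsection{Fundamental Limit}
With two axes, the adversary can lay out a long track with two equally short traversals that cannot be joined for free.

\begin{theorem}\label{thm:ptlow}
For a pan-tilt turret with $F>5\Delta$, an $N$-perfect algorithm exists only if $N=O(HR^{3/2})$.
\end{theorem}
\begin{proof}
Let $m$ be the least positive integer such that $m^2\Delta\ge R$ and such that $\eta=D/(24m)$ satisfies $\eta\le\Delta$ and $5\Delta+4\eta\le F$. Then $m=\Theta(\sqrt R)$. The map $(u,w)\mapsto\eta(u+w,u-w)$ sends $[0,12m]^2$ into $X$. Turning time between images is $\eta$ times the $\ell_1$ distance, and we work in the coordinates $(u,w)$.

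\emph{The input.} Scale a Hamiltonian cycle of the $2m\times2m$ grid by $3$. This gives a chordless cycle of $12m^2$ vertices in $\mathbb Z^2$. Replace each vertex $(i,j)$ by the \emph{block} of four cells $\{2i,2i+1\}\times\{2j,2j+1\}$. Pick a horizontal scaled edge, and orient the cycle so that this edge runs from left to right. Call its two interior blocks the \emph{gate} and the \emph{switch}, in that order.

The input goes around the cycle repeatedly and releases one intruder at each cell of each block. Once every $\lceil H/(m^2\Delta)\rceil$ laps there is an exception. The gate then receives only two intruders, both in its upper row or both in its lower row, and the following switch receives a fifth intruder at its center. There are $n+1$ exceptional gates, numbered $0,\dots,n$. The row of gate $0$ is fixed, and the row of gate $k\ge1$ is given by $b_k$. One ordinary lap precedes the first exception and one follows the last.

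A block that is preceded by $p$ intruders is released at time $p(\Delta+\eta)$. Round $k$ consists of the right intruder of gate $k-1$, the left intruder of gate $k$, and all blocks in between. It has $O(m^2+H/\Delta)=O(H)$ intruders.

\emph{The benchmark.} Color the cells by the parity of $u+w$. An ordinary block entered at a cell $e$ can be traversed in unit steps ending at either neighbor of $e$. One of these two neighbors faces the next block, which is then entered at a cell of the same color as $e$.

At an exceptional switch, label the cells $e,f,g,h$ cyclically, where $e$ is the entry cell and $f$ is in the same row. Let $s$ be the center. The orders $e,s,h,g,f$ and $e,f,s,h,g$ both use unit steps, and they end on the right side in different colors. The benchmark picks the one that leads to the occupied row of the next exceptional gate. All its steps take time $\eta$, and it finishes each block within $5\Delta+4\eta$ of its release. The input is therefore defensible.

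\emph{The online turret.} Call two intruders \emph{linked} if they are one unit apart and belong to the same or to consecutive blocks of the input. All distances are integers. Since the cycle is chordless, two unlinked intruders at distance $0$ or $1$ are at least $12m^2-1$ blocks apart in the input. Their releases then differ by at least $22m^2\Delta\ge R+2\eta$. Hence the overhead between consecutive captures is at least $\eta$ for linked intruders, and at least $2\eta$ for unlinked ones.

Consider a successful turret. Its first and last captures lie outside the rounds, because a lap lasts longer than $R$. Suppose that every step to or from an intruder of round $k$ follows a link. Only two links leave the round, one inside each bounding gate. So the turret serves the round in one uninterrupted sequence, which by the windows must run from gate $k-1$ to gate $k$.

Colors alternate along this sequence, except possibly across the center of the switch, and the number of cells in the round is fixed. Thus $b_k$ is determined by the row of gate $k-1$ and by whether the captures just before and after the center have the same color. These two captures belong to the switch. They occur within time $H$ of its release, and hence before gate $k$ is released.

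This defines a guess $\hat b_k$, taken arbitrarily if the two captures are not of this form by that time. A wrong guess forces an unlinked step that touches round $k$, and each step touches at most two rounds. Lemma~\ref{lem:guess} applies with $\kappa=\eta/2$ and $n=O(R/\eta)=O(R^{3/2})$. The inputs have $O(HR^{3/2})$ intruders.
\end{proof}

\subsection{Online Algorithm}
Call intruder $p$ a \emph{pivot} of a capture order if the intruders captured before it are exactly $1,\dots,p-1$. Our algorithm, \textbf{Pivot and Plan (PaP)}, selects pivots online and plans optimally between them. The following lemma supplies the pivots.

\begin{lemma}\label{lem:pivot}
There is a constant $C$ such that the following holds if $R\ge C$ and $HR^{3/2}\ge CN$. Every defensible input with at most $N$ intruders can be divided online into batches of consecutive indices so that
\begin{enumerate}
\item each batch is known within time $H/2-2D$ of its first release, and
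\item some trajectory $Q'$ serves every $j$ within $[t_j+H-R/2,\,t_j+H]$ and has the last intruder of each batch as a pivot.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a benchmark $Q$. For a time interval $I$, let $S(I)$ be the shortest contiguous part of its capture order that contains all intruders released in $I$. The members of $S(I)$ are released within $F$ of $I$.

If $[t_p-F,t_p+F]\subseteq I$, then all intruders before $S(I)$ have indices below $p$, and all those after it have indices above $p$. So $p$ can be made a pivot by rearranging $S(I)$ alone. The \emph{cost} of a rearrangement is the extra time that it takes, with the initial and final headings of $S(I)$ held fixed.

At most $5F/\Delta$ intruders are released within $2F$ of $t_p$. Let $\delta_p$ be the diameter of their headings, and let $\nu=5F/\Delta+1$. Sorting $S([t_p-F,t_p+F])$ by index makes $p$ a pivot at cost at most $\nu\delta_p$.

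Let $\Gamma=2D(\nu+1)+5F$, and divide the input into \emph{runs} at all gaps between releases that exceed $\Gamma$. Select the last intruder of each run as a pivot. Sorting costs at most $2D\nu$. This time is recovered in the following gap, where $Q$ has at least $\Gamma-F$ time for a turn of at most $2D$.

Next, let $\beta=R/32$ and $\delta=K/\sqrt\beta$, where $K$ is a constant. Consider a run with first and last releases $\tau$ and $\tau'$. For every $k\ge1$ with $\tau+(k+1)H/8\le\tau'$, we select one pivot released in
\[
I_k=[\tau+kH/8,\ \tau+kH/8+\beta].
\]
Call $p$ \emph{eligible} if $[t_p-2F,t_p+2F]\subseteq I_k$. Gaps within a run are at most $\Gamma$. Hence, for large $R$, there are $\Omega(\beta)$ eligible intruders whose releases are pairwise at least $5F$ apart.

\textbf{Case 1 (some eligible $p$ has $\delta_p\le\delta$):} Select this $p$ and sort, at cost at most $\nu\delta$.

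\textbf{Case 2 (every eligible $p$ has $\delta_p>\delta$):} For each eligible $p$, the benchmark turns by more than $\delta$ during $[t_p-2F,t_p+3F]$ while serving $S(I_k)$. Its total turning within $S(I_k)$ is thus $\Omega(K\sqrt\beta)$.

On the other hand, any $n$ points of the square lie on a path of length $O(\sqrt n)$, obtained by sweeping $\lceil\sqrt n\rceil$ strips \cite{few}. Select any eligible $p$. Since $|S(I_k)|=O(\beta)$, we can visit the smaller indices, then $p$, and then the larger indices, with total turning $O(\sqrt\beta)$. For a sufficiently large constant $K$, the cost is at most $0$.

For large $C$, the rearranged parts are disjoint. Perform all the rearrangements, delaying the rest of the trajectory after a positive cost and waiting after a negative one. The runs have total duration at most $N\Gamma$, so there are at most $8N\Gamma/H$ intervals $I_k$ in all. Each service interval therefore moves by at most
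\[
\beta+F+2D\nu+\frac{8N\Gamma\nu\delta}{H}
=\frac R{32}+O\Bigl(1+\frac{N}{H\sqrt R}\Bigr).
\]
For large $C$ this is at most $R/8$, and also $F\le R/4$. A shift of the clock now gives the second claim.

The selection of pivots uses only the input, and not $Q$. The releases of a batch span at most $H/4$, and its closing pivot is identified within $H/4+\Gamma$ of its first release. For large $C$, this gives the first claim.
\end{proof}

PaP waits until it has finished the previous batch and knows the next one. It then considers all schedules for that batch that respect the windows $[t_j+H-R/2,\,t_j+H]$ and end with its last intruder. It executes one that finishes earliest. This step uses exhaustive search over capture orders, and we make no claim about its running time.

\begin{theorem}\label{thm:ptup}
With $C$ as in Lemma~\ref{lem:pivot}, PaP is $N$-perfect if $R\ge C$ and $HR^{3/2}\ge CN$.
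\end{theorem}
\begin{proof}
We show by induction that PaP completes each batch no later than $Q'$ does. Both finish the previous batch, if there is one, at the same heading, and PaP is there no later. The trajectory $Q'$ starts serving the next batch at least $H-R/2\ge H/2$ after its first release. So PaP knows this batch at least $2D$, the diameter of $X$, before that time. It can therefore copy the service intervals of $Q'$ on the batch. A feasible schedule thus exists, and the earliest one finishes no later than $Q'$.
\end{proof}

\begin{corollary}
Fix $\Delta$, $D$ and $F>5\Delta$. For all sufficiently large $R$ and all $H\ge R$, the largest $N$ for which a pan-tilt turret has an $N$-perfect algorithm is $\Theta(HR^{3/2})$. With unlimited range ($R=H$), the flight time needed is $\Theta(N^{2/5})$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:ptlow} and \ref{thm:ptup}.
\end{proof}

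\section{Conclusion and Future Directions}\label{sec:conc}
Whether range can replace foresight depends on the geometry of the mount. In a sector with flight time at least $44F+D$, a constant-factor increase in the window suffices for attacks of any length. A revolving turret with $F>2\Delta$ needs a window of order $F+D$. A pan-tilt turret with $F>5\Delta$ and large $R$ can be guaranteed to match its clairvoyant counterpart against order $HR^{3/2}$ intruders, and no more.

We have not determined the best factor for a sector. As $\Delta/F\to0$, it lies between $2$ and $39$. It also remains open whether the pan-tilt bound can be attained in polynomial time, and whether a constant factor suffices for a team of turrets.

\end{document}
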